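# An exponential splitting preconditioner for attractive fractional Schrödinger equations, with a nearly matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly implicit schemes for attractive Schrödinger equations of order $1<\alpha\le2$ lead to indefinite systems $(D-T+\mathrm iI)u=b$. The known iteration bounds for splitting methods grow at least linearly with $\tau\rho$, where $\tau$ is the time step and $\rho$ is the interaction strength. We show that the cost is governed by the smaller quantity

$$K=\tau\rho^{\,1-\frac{s}{\alpha(s+1)}}.$$

Here the density has Hölder smoothness $0<s\le\alpha$ (any $s>0$ if $\alpha=2$), and the mesh resolves the wavelength $\rho^{-1/\alpha}$. In every dimension, a new preconditioner solves the periodic system with $O(1+K)$ fast Fourier transforms, up to mesh-independent logarithmic factors. The Dirichlet system also requires potential-free shifted solves, each costing $O(1)$ transforms in one dimension or when $\alpha=2$. Conversely, if $\tau\rho^{1-1/\alpha}$ is small, every fixed method in which the potential enters only through local diagonal multiplications needs order $K$ of them. The upper bound comes from a general theorem. For Hermitian $X,Y$ whose exponentials can be applied, the cost of solving a system with matrix $X+Y$ is controlled, up to logarithms, by $1+\|[X,Y]\|^{1/2}\|(X+Y)^{-1}\|$ in place of the condition number.

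## 1 Introduction

The fractional Schrödinger equation describes a particle whose kinetic energy is a power of its momentum [1]. We consider the coupled equations

$$
\begin{cases}
\mathrm iu_t-\mathcal Lu+\rho(|u|^2+\beta|v|^2)u=0,\\
\mathrm iv_t-\mathcal Lv+\rho(|v|^2+\beta|u|^2)v=0,
\end{cases}
\qquad \mathcal L=\sum_{j=1}^d(-\partial_j^2)^{\alpha/2},
\tag{1.1}
$$

with $1<\alpha\le2$, $\beta\ge0$ and an attractive interaction $\rho>0$. The linearly implicit conservative difference (LICD) scheme [2] requires, at each time level, the solution of systems $(D-T+\mathrm iI)u=b$. The matrix $T$ is Toeplitz and positive definite, and $D$ is diagonal with entries between $0$ and $\nu=\tau\rho$ after normalization. For small $\nu$, the term $\mathrm iI$ dominates $D$. For large $\nu$, the system is a Helmholtz problem with weak absorption, and its indefiniteness becomes the main difficulty.

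Two classes of solvers are relevant. The first treats $T$ and $D$ separately, as in the alternating direction implicit (ADI) method [3] and the Hermitian and skew-Hermitian splitting [4]. Cheng and Yang [5] introduced the normal and anti-symmetric splitting (NASS) preconditioner and its circulant version (CNAS). Their contraction bound depends on $\|T\|$, and they studied the influence of $\rho$ experimentally. Chen, Yang and Zhang [6] obtained the mesh-independent factor $\nu/(1+\sqrt{1+\nu^2})$, which gives $O(\nu)$ iterations per digit. Varying the ADI shifts does not remove this growth, even for commuting matrices, because the condenser formed by $[0,\nu]$ and $[0,\nu]+\mathrm i$ has capacity of order $\nu$ [7]. For positive definite problems, smoothness of the coefficients has been exploited by Widlund [8] and by Ng and Pan [9].

The second class precomputes nonlocal information about the coefficients. It includes hierarchical factorizations, which are efficient for one-dimensional fractional operators [10], and phase-space representations of wave propagators [11]. Our lower bound does not apply to this class.

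In this paper we determine, up to logarithms and under the assumptions below, how the cost of the first class depends on $\rho$. We replace shifted solves by split exponentials at geometrically spaced times, and call the result the exponential doubling splitting (EDS) preconditioner. It applies to any pair of Hermitian matrices. Its cost depends on their commutators of one fixed order, and only logarithmically on their norms and the tolerance (Theorem 3.2).

Suppose that the density has Hölder smoothness $0<s\le\alpha$, with any $s>0$ allowed if $\alpha=2$. Suppose also that $\rho\ge1$, $\nu\ge2$ and $h\le\rho^{-1/\alpha}$, where $h$ is the mesh size. Then relative residual $\varepsilon$ is reached with

$$O\big((1+K)\log(2+K)\,\log\nu\,\log(1/\varepsilon)\big),\qquad K=\tau\rho^{\,1-\frac{s}{\alpha(s+1)}},$$

fast Fourier transforms (FFTs) and diagonal multiplications. Under Dirichlet conditions, shifted solves with $T$ alone are also needed (Theorem 5.1).

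The exponent is sharp when $\tau\rho^{1-1/\alpha}$ is below a constant, that is, when waves cross only a fraction of the domain in one time step. In that regime order $K$ local diagonal multiplications are necessary, even if all linear operations independent of $D$ are free (Theorem 6.1). We also exhibit a regime in which GMRES with NASS or CNAS needs order $\nu$ steps, while the new method needs $O(\log\nu)$ FFTs per digit (Theorem 6.2).

Several ingredients come from earlier work. The doubling product is that of Smith's iteration [12]. Artificial absorption [13] and time integration [14] are established tools for Helmholtz problems. We use the commutator error bounds for product formulas in [15, 16, 17]. Multi-product formulas for quantum simulation also combine commutator scaling with high accuracy, but use commutators of growing order [18]. The lower bound uses the polynomial method [19] and the idea of encoding parity in a propagating state [20]. The new steps are the error recursion of Theorem 3.1, its mesh-independent application to the fractional operator, and the encoding of parity in a Hölder potential.

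Section 2 describes the linear system. Section 3 develops the EDS iteration for general matrices. Section 4 constructs the periodic and Toeplitz preconditioners, and Section 5 gives their complexity. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 The discretization and the linear system

Let $\Omega=(0,1)^d$ and $h=1/(M+1)$. The fractional centered difference coefficients [21] are defined by $\sum_kc_ke^{\mathrm ik\xi}=|2\sin(\xi/2)|^\alpha$. They satisfy

$$\sum_kc_k=0,\qquad c_k=c_{-k}\le0,\quad |c_k|=O(|k|^{-1-\alpha})\quad(k\ne0).$$

If $\alpha=2$, then $c_k=0$ for $|k|\ge2$. On the lattice $h\mathbb Z^d$, the operator $\tau\mathcal L$ is approximated by

$$f(x)\longmapsto\tau h^{-\alpha}\sum_{j=1}^d\sum_kc_kf(x+khe_j).\tag{2.1}$$

Let $T$ be the restriction of (2.1) to the $M^d$ nodes in $\Omega$. Let $C$ be the same operator with the sum limited to $|k|\le M$, acting on grid functions of period $2$. Thus $C$ is a $d$-level Strang circulant. Both matrices are positive semidefinite, and $T=E^*CE$, where $E$ is extension by zero.

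The LICD scheme produces $D=\tau\rho\operatorname{diag}(V(x))$, where $V=|u|^2+\beta|v|^2$ at the current time level, and similarly for the second equation. After division by $\mathrm i$, the system reads

$$Ax=b,\qquad A=I+\mathrm i(T-D).\tag{2.2}$$

We call this the *Dirichlet case*. In the *periodic case*, $T$ is replaced by $C$. In both cases $\|A^{-1}\|\le1$. Norms are Euclidean unless indicated, and $\operatorname{Re}A=(A+A^*)/2$.

Let $r=\lceil s\rceil$. The class $\mathcal V^s$ consists of the functions $V:\mathbb R^d\to[0,1]$ whose partial derivatives up to order $r-1$ are bounded by $1$, and whose derivatives of order $r-1$ are Hölder continuous with exponent $s-r+1$ and constant $1$. We require $V=0$ outside $\Omega$ in the Dirichlet case, and period $2$ in the periodic case. A larger Hölder norm is absorbed into $\rho$.

In Sections 4–6 we assume

$$0<s\le\alpha\ \text{ or }\ (\alpha=2,\ s>0),\qquad \rho\ge1,\qquad \nu=\tau\rho\ge2,\qquad h\le\rho^{-1/\alpha}.\tag{2.3}$$

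The restriction $s\le\alpha$ is natural for the fractional Dirichlet problem. Its solutions typically vanish like $\operatorname{dist}(x,\partial\Omega)^{\alpha/2}$ [22], so higher smoothness of $|u|^2$ is not expected.

We use three scales:

$$\ell=\rho^{-1/\alpha},\qquad w=\ell^{1/(s+1)},\qquad \delta=w^s=\ell/w.\tag{2.4}$$

Then $K=\nu\delta$, $\tau=\nu\ell^\alpha$ and $h\le\ell\le w\le1$. The length $\ell$ is the wavelength. The length $w$ is the width of the narrowest bump in $\mathcal V^s$ that changes the phase of a passing wave by order one. In Sections 4–6, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d,\alpha,s$.

## 3 The EDS iteration method

In this section $X$ and $Y$ are arbitrary Hermitian matrices, and $H=X+Y$. For an integer $r\ge1$ and $\lambda>0$, we call the pair *$(r,\lambda)$-commuting* if

$$\big\|[Z_r,[Z_{r-1},\dots,[Z_1,Z_0]\dots]]\big\|\le\lambda^{r+1}\quad\text{for all }Z_0,\dots,Z_r\in\{X,Y\}.$$

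For $r=1$, this says $\|[X,Y]\|\le\lambda^2$. We need the following known result.

**Lemma 3.1** ([15], [17, Theorem 6]). *For each $r\ge1$ there are a constant $\mu_r$ and a finite product $S(t)=\prod_me^{-\mathrm ia_mtX}e^{-\mathrm ib_mtY}$, with real coefficients depending only on $r$, such that every $(r,\lambda)$-commuting pair satisfies*

$$\|S(t)-e^{-\mathrm itH}\|\le\mu_r(\lambda t)^{r+1},\qquad t\ge0.$$

For $r=1$ and $r=2$ one may take the Lie and Strang formulas, with $\mu_1=1/2$ and $\mu_2=1/8$.

Given a bound $\Sigma\ge\|H\|$, put

$$t_0=\frac1\lambda\min\Big\{1,\frac1{16\mu_r}\Big\},\qquad \eta=\frac5{t_0},\qquad J=\Big\lceil3+2\log_2\Big(5+\frac\Sigma\lambda\Big)\Big\rceil.$$

With $t_j=2^{-j}t_0$ and $S_j=e^{-\eta t_j}S(t_j)$, the EDS preconditioner is

$$P=t_J\,(I+S_J)(I+S_{J-1})\cdots(I+S_1).\tag{3.1}$$

If the exponentials were exact, (3.1) would be a rectangle rule with $2^J$ nodes for $\int_0^{t_0}e^{-t(\eta I+\mathrm iH)}dt$. The order of the factors in (3.1) prevents the splitting errors from being multiplied by $\|H\|$.

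**Theorem 3.1.** *If $X,Y$ are $(r,\lambda)$-commuting, then $\|I-(\eta I+\mathrm iH)P\|\le1/4$.*

*Proof.* Let $B=\eta I+\mathrm iH$ and $U_j=e^{-t_jB}$. The matrices $U_j$ and $S_j$ are contractions. Define $P_J=t_JI$ and $P_{j-1}=P_j(I+S_j)$, so that $P_0=P$, and set

$$R_j=BP_j-(I-U_j).$$

Since $I-U_{j-1}=(I-U_j)(I+U_j)$, we have

$$R_{j-1}=R_j(I+S_j)+(I-U_j)(S_j-U_j).$$

Hence $\|R_{j-1}\|\le2\|R_j\|+2\mu_r(\lambda t_j)^{r+1}$. Moreover, $R_J=\int_0^{t_J}(t_J-t)B^2e^{-tB}dt$ has norm at most $t_J^2\|B\|^2/2$. Using $t_0\|B\|\le5+\Sigma/\lambda$, we obtain

$$\|R_0\|\le2^{-J-1}t_0^2\|B\|^2+\mu_r(\lambda t_0)^{r+1}\sum_{j\ge1}2^{-jr}\le\frac1{16}+\frac1{16}.$$

Finally, $\|I-BP\|\le\|U_0\|+\|R_0\|\le e^{-5}+1/8<1/4$. $\square$

The artificial shift $\eta$ is removed by an inner–outer iteration.

**Method 3.1.** *Let $\operatorname{Re}A\succeq\gamma I$ with $\gamma>0$, let $\eta\ge0$, and let $P$ be a preconditioner for $A+\eta I$. Put $\kappa=1+\eta/\gamma$ and $m=\lceil\log_2(4\kappa)\rceil$. Starting from $x^{(0)}=0$, do the following for $k=0,1,\dots$. Set $y=0$, repeat $m$ times*

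$$y\leftarrow y+P\big(b-Ax^{(k)}-(A+\eta I)y\big),$$

*and put $x^{(k+1)}=x^{(k)}+y$.*

With $P$ given by (3.1), we call this the EDS iteration.

**Lemma 3.2.** *If $\|I-(A+\eta I)P\|\le1/2$, then Method 3.1 satisfies*

$$\|b-Ax^{(k)}\|\le\Big(1-\frac1{2\kappa}\Big)^k\|b\|.$$

*Proof.* The inner loop applies a matrix $Q$ with $\|I-(A+\eta I)Q\|\le2^{-m}\le1/(4\kappa)$. Since $\|(A+\eta I)^{-1}\|\le1/(\gamma+\eta)$,

$$\|I-AQ\|\le\frac1{4\kappa}+\eta\|Q\|\le\frac1{4\kappa}+\Big(1+\frac1{4\kappa}\Big)\Big(1-\frac1\kappa\Big)\le1-\frac1{2\kappa}.\qquad\square$$

**Theorem 3.2.** *Let $X,Y$ be $(r,\lambda)$-commuting with $\|X+Y\|\le\Sigma$. Let $0<\gamma\le\lambda$, and suppose that*

$$\operatorname{Re}A\succeq0,\qquad\|A^{-1}\|\le1/\gamma,\qquad\|A-\mathrm i(X+Y)\|\le\lambda.$$

*For $0<\varepsilon\le1/2$, there is a matrix $Q$ with $\|I-AQ\|\le\varepsilon$ that can be applied with*

$$O_r\Big(\frac\lambda\gamma\,\log\frac{2\lambda}\gamma\,\log\Big(2+\frac\Sigma\lambda\Big)\log\frac1\varepsilon\Big)$$

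*vector operations and products with $A$, $e^{\mathrm itX}$ or $e^{\mathrm itY}$, $t\in\mathbb R$. All parameters of the method depend only on $r,\lambda,\gamma,\Sigma,\varepsilon$.*

*Proof.* Theorem 3.1 implies $\|P\|\le5/(4\eta)$. Since $\eta\ge5\lambda$,

$$\|I-(A+\eta I)P\|\le\frac14+\frac{5\lambda}{4\eta}\le\frac12.$$

Apply Method 3.1 to $A'=A+\frac\gamma4I$ with the shift $\eta-\frac\gamma4$. By Lemma 3.2, $O_r(\lambda/\gamma)$ outer steps give a matrix $Q'$ with $\|I-A'Q'\|\le1/8$. Each outer step uses $O_r(\log(2\lambda/\gamma))$ products with $P$.

Because $\operatorname{Re}A\succeq0$, we have $\|A'x\|\ge\|Ax\|\ge\gamma\|x\|$. Therefore $\|Q'\|\le9/(8\gamma)$ and $\|I-AQ'\|\le1/8+9/32<1/2$. Now perform $\lceil\log_2(1/\varepsilon)\rceil$ steps of $x\leftarrow x+Q'(b-Ax)$, starting from zero. $\square$

**Remark 3.1.**

1. Taking $A=\mathrm i(X+Y)$ covers every nonsingular Hermitian system, definite or not. Up to logarithms, the cost is $1+\|[X,Y]\|^{1/2}\|(X+Y)^{-1}\|$. With matrix-vector products alone, the worst-case cost is proportional to the condition number [23].

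2. The factor $\lambda/\gamma$ is necessary for methods that combine vectors obtained by applying functions of $X$ and $Y$. This follows from a chain construction of the kind used in [24]. On a long even cycle, let $X$ and $Y$ be $\lambda/2$ times the adjacency matrices of the two perfect matchings. This pair is $(r,\lambda)$-commuting for every $r$. Take $A=\gamma I+\mathrm i(X+Y)$ and $b=e_0$. After $k$ applications, all available vectors are supported within distance $k$ of node $0$. The $j$th Fourier coefficient of $(\gamma+\mathrm i\lambda\cos\xi)^{-1}$ has modulus $(\gamma^2+\lambda^2)^{-1/2}e^{-|j|\operatorname{arsinh}(\gamma/\lambda)}$. On a sufficiently long cycle the residual is therefore at least $\frac\gamma{2\lambda}e^{-(k+1)\gamma/\lambda}$.

## 4 Preconditioning

Theorem 3.2 should not be applied directly to $C$ and $D$, because their commutators grow as $h\to0$. We first pass to the bounded quantities

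$$G=\nu(C+\nu I)^{-1},\qquad W=\frac1{1+V}.$$

Here $V$ is periodic, and functions are identified with diagonal matrices. Write $(\Pi_af)(x)=f(x+a)$ and $G=\sum_ag_a\Pi_a$, where each periodic shift is represented by a shortest vector $a$.

**Lemma 4.1.** *We have $g_a\ge0$, $\sum_ag_a\le1$, and*

$$\sum_{|a|>R}g_a\lesssim(\ell/R)^\alpha\quad(R>0),\qquad\sum_a|a|g_a\lesssim\ell.$$

*If $\alpha=2$, then $\sum_a|a|^jg_a\lesssim_j\ell^j$ for every $j\ge0$.*

*Proof.* The off-diagonal entries of $C$ are nonpositive, so the Neumann series of $G$ about the diagonal has nonnegative terms. Restoring the coefficients $c_k$ with $|k|>M$ increases every term. Hence $g$ is dominated by the periodization of the corresponding kernel on $h\mathbb Z^d$, which is a probability distribution.

Under that distribution, each coordinate of $a/\ell$ has characteristic function $1/(1+p(\zeta))$, where

$$p(\zeta)=\big|2\vartheta^{-1}\sin(\vartheta\zeta/2)\big|^\alpha\le|\zeta|^\alpha,\qquad\vartheta=h/\ell\in(0,1].\tag{4.1}$$

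A real random variable $\xi$ with characteristic function $\Phi$ satisfies $\mathbb P(|\xi|>2/t)\le t^{-1}\int_{-t}^t(1-\Phi)$. This gives the tail bound. Integrating the tail gives the first moment, since $\alpha>1$. If $\alpha=2$, every derivative of $1/(1+p)$ at zero is bounded uniformly in $\vartheta$, which bounds all moments. Passing to shortest representatives can only decrease $|a|$. $\square$

**Lemma 4.2.** *There is a smooth real periodic function $\widetilde W$ with*

$$\|\widetilde W-W\|_\infty\lesssim\delta,\qquad\|\partial^l\widetilde W\|_\infty\lesssim y_l:=\max\{1,w^{s-l}\}\quad(0\le l\le r).$$

*Each value of $\widetilde W$ depends on $O(1)$ prescribed entries of $D$.*

*Proof.* Take a smooth periodic partition of unity $\{\phi_z\}$ at scale $w$, with bounded overlap and $|\partial^l\phi_z|\lesssim w^{-l}$. Near the support of each $\phi_z$, choose a tensor grid of $r^d$ mesh nodes with spacing $h\lceil w/h\rceil$, making these choices periodically. Let $q_z$ interpolate $W$ at these nodes, with degree less than $r$ in each variable. Put $\widetilde W=\sum_z\phi_zq_z$.

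This construction reproduces polynomials of degree less than $r$. Let $q$ be the Taylor polynomial of $W$ of degree $r-1$ at a point $x$. Then $W-q=O(w^s)$ within distance $O(w)$ of $x$. Consequently $\partial^l(\widetilde W-q)(x)=O(w^{s-l})$, which proves both bounds. $\square$

We can now define the Hermitian pair

$$X=-\sum_{|a|\le\delta}g_a\Pi_a,\qquad Y=\widetilde W.\tag{4.2}$$

The matrix $X$ is circulant and independent of $V$, and $Y$ is diagonal.

**Lemma 4.3.** *We have $\|X+G\|\lesssim\delta$, and the pair (4.2) is $(r,O(\delta))$-commuting.*

*Proof.* Recall that $\ell/\delta=w$. Lemma 4.1 bounds $\|X+G\|$ by $O(w^\alpha)$, and by $O(w^r)$ if $\alpha=2$. Under (2.3), one of these is $O(\delta)$.

For an operator $B=\sum_ab_a(x)\Pi_a$,

$$
\begin{aligned}
[X,B]&=-\sum_{|a'|\le\delta}\sum_ag_{a'}\big(b_a(x+a')-b_a(x)\big)\Pi_{a+a'},\\
[Y,B]&=\sum_a\big(\widetilde W(x)-\widetilde W(x+a)\big)b_a(x)\Pi_a,
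\end{aligned}\tag{4.3}
$$

and $\|B\|\le\sum_a\|b_a\|_\infty$. We distinguish three cases.

Firstly, if $s\le1$, then $\|[X,Y]\|\lesssim\ell w^{s-1}=\delta^2$.

Secondly, let $1<s\le\alpha<2$. The coefficients of $[X,[X,Y]]$ are mixed second differences of $\widetilde W$, so

$$\|[X,[X,Y]]\|\lesssim\ell^2w^{s-2}=\delta^3.$$

The coefficients of $[Y,[Y,X]]$ are squared first differences. Integrating the tail bound gives

$$\|[Y,[Y,X]]\|\lesssim\sum_{|a|\le\delta}|a|^2g_a\lesssim\ell^\alpha\delta^{2-\alpha}=w^\alpha\delta^2\le\delta^3.$$

Finally, let $\alpha=2$. We claim that a nested commutator with $k+1$ letters has coefficients satisfying

$$\sum_a|a|^j\|\partial^lb_a\|_\infty\lesssim_j\ell^{k+j}y_{k+l}\qquad(j\ge0,\ k+l\le r).$$

For $k=0$ this follows from Lemmas 4.1 and 4.2. In either line of (4.3), the mean value theorem replaces the difference by one derivative and one factor $|a|$ or $|a'|$. The Leibniz rule, the moment bounds and the inequality $y_ly_{l'}\le y_{l+l'}$ then give the claim for $k+1$. For $k=r$ the resulting norm bound is $O(\ell^rw^{s-r})=O(\delta^{r+1})$. $\square$

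From now on, an *operation* means an FFT on the periodic grid, a diagonal multiplication, or a vector addition.

**Theorem 4.1.** *Assume (2.3), and let $V\in\mathcal V^s$ be periodic. Let $1\le\omega\le2\nu$, let $\Gamma$ be diagonal with $0\preceq\Gamma\preceq\omega I$, and put $\widehat A=\Gamma+\mathrm i(C-D)$. Suppose that $\|\widehat A^{-1}\|\le1/\gamma$ with $0<\gamma\le\omega$, and set $\kappa=2(K+\omega)/\gamma$. For $0<\varepsilon\le1/2$, a matrix $\widehat Q$ with $\|I-\widehat A\widehat Q\|\le\varepsilon$ can be applied in $O(\kappa\log\kappa\,\log\nu\,\log(1/\varepsilon))$ operations.*

*Proof.* Let $Z=\nu(D+\nu I+\mathrm i\Gamma)^{-1}$. Then

$$\|Z\|\le1,\qquad\|Z^{-1}\|\le3,\qquad\|Z-W\|\le\omega/\nu,\qquad\operatorname{Re}(\mathrm iZ)\succeq0.$$

Since $\widehat A=\mathrm i\nu(G^{-1}-Z^{-1})$, we have

$$B:=\nu^{-1}Z\widehat AG=\mathrm i(Z-G),\qquad B^{-1}=(-\mathrm iI+\nu Z^{-1}\widehat A^{-1})Z^{-1}.$$

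Thus $\operatorname{Re}B\succeq0$ and $\|B^{-1}\|\le15\nu/\gamma$. By Lemmas 4.2 and 4.3, Theorem 3.2 applies to $B$ and the pair (4.2), with $\lambda\asymp(K+\omega)/\nu$ and $\Sigma=O(1)$. It gives a matrix $Q$ with $\|I-BQ\|\le\varepsilon/3$ at the stated cost, because all matrices involved are circulant or diagonal. For $\widehat Q=\nu^{-1}GQZ$ we have $I-\widehat A\widehat Q=Z^{-1}(I-BQ)Z$, which has norm at most $\varepsilon$. $\square$

We turn to the Dirichlet case. Choose a smooth cutoff $0\le\chi\le1$ supported in $\Omega$, equal to $1$ at the points of $\Omega$ at distance at least $w$ from $\partial\Omega$, and satisfying $|\partial^l\chi|\lesssim w^{-l}$ for $l\le2$. Extend $\chi$ and $V$ with period $2$. Since $V$ vanishes outside $\Omega$, Taylor's formula gives

$$\|D(1-\chi)\|\lesssim\nu w^s=K.\tag{4.4}$$

**Lemma 4.4.** *Every periodic grid function $f$ satisfies*

$$\|[C,\chi]f\|\lesssim K\big(\|f\|+\nu^{-1/2}(f^*Cf)^{1/2}\big).$$

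*Proof.* For $a=khe_j$ with $0<|k|\le M$, let $m_a=\tau h^{-\alpha}|c_k|$. The properties of $c_k$ and the bound $h\le\ell$ give

$$\sum_{|a|>\ell}m_a|a|\lesssim\nu\ell,\qquad\sum_{|a|\le\ell}m_a|a|^2\lesssim\nu\ell^2,\qquad\sum_am_a\|\Pi_af-f\|^2\le2f^*Cf.$$

We have $[C,\chi]f(x)=\sum_am_a(\chi(x)-\chi(x+a))f(x+a)$. The terms with $|a|>\ell$ contribute $O(\nu\ell/w)\|f\|=O(K)\|f\|$.

In the remaining terms, write $f(x+a)=f(x)+(f(x+a)-f(x))$. Pairing $a$ with $-a$ bounds the first part by $O(\nu\delta^2)\|f\|$. The Cauchy–Schwarz inequality bounds the second part by $O(\nu^{1/2}\delta)(f^*Cf)^{1/2}$. $\square$

**Theorem 4.2.** *Assume (2.3) in the Dirichlet case. There is $\omega\asymp1+K$ with $\omega\ge1$ such that, for every $V\in\mathcal V^s$, the matrix $A_\omega=\omega I+\mathrm i(T-D)$ has a preconditioner $P_T$ with*

$$\|I-A_\omega P_T\|\le1/2.$$

*Applying $P_T$ takes $O(\log\nu)$ operations and one solve with $\omega I+\mathrm iT$.*

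*Proof.* Let $\omega$ be a large constant multiple of $1+K$, and let $R=(\omega I+\mathrm iT)^{-1}$. If $\omega>2\nu$, take $P_T=R$.

Otherwise apply Theorem 4.1 with $\Gamma=\omega I$, $\gamma=\omega$ and $\varepsilon=1/4$. Here $\kappa=O(1)$. Define

$$P_T=E^*\chi\widehat QE+(1-\chi)R.$$

Using $T=E^*CE$ and $EE^*\chi=\chi$, we find

$$A_\omega P_T-I=E^*\chi(\widehat A\widehat Q-I)E+\mathrm iE^*[C,\chi](\widehat QE-ER)-\mathrm iD(1-\chi)R.$$

Let $f$ be either $\widehat QEb$ or $ERb$. Then $\|f\|\le2\|b\|/\omega$. Testing the corresponding equation against $f$ and taking imaginary parts gives

$$f^*Cf\le2\|b\|\|f\|+\nu\|f\|^2\lesssim\nu\|b\|^2/\omega^2.$$

Lemma 4.4 and (4.4) now yield $\|A_\omega P_T-I\|\le1/4+O(K/\omega)\le1/2$. $\square$

## 5 Implementation and complexity

The eigenvalues of $G$ and $X$ do not depend on $V$ and are computed once. At each time level, forming the diagonal matrices $Y$ and $Z$ takes $O(M^d)$ flops. The product (3.1) is applied as follows.

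**Algorithm 5.1** (overwrite $y$ by $Py$).

1. For $j=1,\dots,J$, set $y\leftarrow y+e^{-\eta t_j}S(t_j)y$. Each exponential of $X$ takes two FFTs, and each exponential of $Y$ is diagonal.
2. Set $y\leftarrow t_Jy$.

**Theorem 5.1.** *Assume (2.3), and let $0<\varepsilon\le1/2$. For every $V\in\mathcal V^s$ and every $b$, a vector $x$ with $\|b-Ax\|\le\varepsilon\|b\|$ can be computed in exact arithmetic with*

$$O\big((1+K)\log(2+K)\,\log\nu\,\log(1/\varepsilon)\big)\tag{5.1}$$

*operations in the periodic case. The Dirichlet case requires in addition $O((1+K)\log(2+K)\log(1/\varepsilon))$ solves with one matrix $\omega I+\mathrm iT$. If $d=1$ or $\alpha=2$, these solves fit within (5.1), after a setup independent of $V$ and $b$.*

*Proof.* In the periodic case, use Theorem 4.1 with $\Gamma=I$ and $\omega=\gamma=1$. In the Dirichlet case, use Method 3.1 with $P=P_T$, $\gamma=1$ and $\eta=\omega-1$, and apply Theorem 4.2 and Lemma 3.2. Products with $T=E^*CE$ take $O(1)$ operations.

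If $\alpha=2$, the sine transform diagonalizes $T$. If $d=1$, the Gohberg–Semencul formula [25] expresses the inverse of a nonsingular Toeplitz matrix through four triangular Toeplitz matrices, provided that the $(1,1)$ entry of the inverse is nonzero. This holds here because $\operatorname{Re}(\omega I+\mathrm iT)^{-1}\succ0$. In both cases a solve takes $O(1)$ operations. $\square$

**Remark 5.1.**

1. If $\tau\le\rho^{-1+s/(\alpha(s+1))}$, the count is $O(\log\nu)$ per digit, although $\nu$ may be as large as $\rho^{s/(\alpha(s+1))}$.

2. Take $\alpha=2$, $\rho=k^2$, $\tau=1/k$ and $kh\le1$, with $k\ge2$. Theorem 4.1 then concerns the periodic Helmholtz matrix $-\Delta_h-k^2V-\mathrm ik\Gamma$. For $\Gamma=I$ it gives $O(k^{1/(s+1)}\log^2k)$ FFTs per digit in every dimension, compared with the bound $O(k)$ from the linear dependence on $\nu$. The same holds for an absorbing layer $0\preceq\Gamma\preceq I$ whenever the inverse of this matrix has norm $O(1/k)$. For a fixed smooth medium, the count is $k^{o(1)}$.

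## 6 Lower bounds

### 6.1 General splitting methods

A vector-valued map $V\mapsto x(V)$ has *degree at most $k$* if it is a finite sum of maps, each depending on at most $k$ entries of $D$. We call a diagonal matrix *$q$-local* if each of its entries is a function of at most $q$ prescribed entries of $D$.

Consider a fixed program that starts from $b$ and uses arbitrary linear operations independent of $V$, together with $m$ multiplications by $q$-local diagonal matrices. Expanding its output shows that it has degree at most $qm$. This covers ADI and NASS iterations with any prescribed shifts, their polynomial accelerations, and their circulant or sine-transform variants. It also covers the method of Theorem 5.1, with $q=O(1)$.

**Theorem 6.1.** *There is $\theta=\theta(d,\alpha,s)>0$ with the following property. Assume (2.3) and $\nu\ell=\tau\rho^{1-1/\alpha}\le\theta$. In both the Dirichlet and periodic cases, there is a unit vector $b$ such that:*

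*(i) For every map $x$ of degree less than $\lfloor\theta K\rfloor$, some $V\in\mathcal V^s$ satisfies $\|b-Ax(V)\|>\theta$.*

*(ii) The same holds for $x(V)=\sum_j\xi_j(V)x_j(V)$, where the $x_j$ have degree less than $\lfloor\theta K\rfloor$ and the scalars $\xi_j$ depend arbitrarily on $V$, provided that*

$$\sum_j\sup_V|\xi_j|\,\sup_V\|x_j\|\le\theta(\nu\ell)^{-1/2}.$$

*Proof.* We construct a bump that reverses the sign of a passing wave. A row of order $K$ optional bumps then makes the solution depend on a parity.

*Step 1: the operator near one frequency.* Fix a small constant $v_0\in(0,1]$, to be specified in Step 3. Let $\zeta_0$ be the least positive solution of $p(\zeta_0)=v_0$, with $p$ as in (4.1). Put $N=\lceil1/s\rceil$ and $p_j=p^{(j)}(\zeta_0)/j!$. Then

$$p_1=\alpha v_0^{1-1/\alpha}\cos(\vartheta\zeta_0/2),\qquad\cos(\vartheta\zeta_0/2)\ge\sqrt3/2.$$

The function $p$ is smooth near $\zeta_0$, uniformly in $\vartheta$, and $p(\zeta)\le|\zeta|^\alpha$ everywhere. Hence $|p_j|\lesssim1$ for $j\le N$, and

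$$\Big|p(\zeta_0+\zeta)-v_0-\sum_{j=1}^Np_j\zeta^j\Big|\lesssim|\zeta|^{N+1}\qquad(\zeta\in\mathbb R).\tag{6.1}$$

Let $\mathsf D=-\mathrm i\,d/dy$ and $\mathcal P=\sum_{j=1}^Np_j\delta^{j-1}\mathsf D^j$. Fix a nonzero $\phi\in C_c^\infty(\frac14,\frac34)$. For $f$ supported in $[\frac1{4w},\frac3{4w}]$, define the grid function

$$\langle f\rangle(x)=e^{\mathrm i\zeta_0x_1/\ell}f(x_1/w)\,\phi(x_2)\cdots\phi(x_d).$$

We claim that, for smooth $f$,

$$\big\|(T-\nu v_0I)\langle f\rangle-K\langle\mathcal Pf\rangle\big\|\lesssim\nu\ell\,(wh^{-d})^{1/2}\|f\|_{H^{N+2}}.\tag{6.2}$$

Indeed, regard (2.1) as an operator on $\mathbb R^d$. Its first direction acts on $f$ as $\nu p(\zeta_0+\delta\mathsf D)$. By (6.1), the remainder has $H^1$ norm $O(\nu\delta^{N+1})\|f\|_{H^{N+2}}$, and $\delta^{N+1}\le\ell$. Each other direction maps $\phi$ to a function of $H^1$ norm $O(\tau)$, and $\tau\le\nu\ell$. The sampling inequality $t\sum_j|g(jt)|^2\lesssim\|g\|_{H^1}^2$ for $t\le1$, followed by restriction to $\Omega$, proves (6.2).

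The same estimate holds for $C$. Dropping the terms $|k|>M$ changes (2.1) by $O(\tau)$ in norm. The error is then supported in $(-1,2)^d$, so periodization increases its norm by at most $2^{d/2}$.

*Step 2: a bump that reverses the sign.* Note that $\ell\le\theta/2$, so $\delta$ is small when $\theta$ is small. Fix $0\le\varphi_0\in C_c^\infty(0,1)$ with integral $1$, and let $\varphi=tp_1\varphi_0$ with $t\in[\pi/2,3\pi/2]$. For $m=0,\dots,N-1$, solve successively

$$p_1\mathsf Da_m-\varphi a_m=-\sum_{j=2}^{m+1}p_j\mathsf D^ja_{m+1-j},$$

with $a_0(0)=1$ and $a_m(0)=0$ for $m\ge1$. Put $a=\sum_m\delta^ma_m$. This function has bounded derivatives of every fixed order, equals $1$ for $y\le0$, and equals a constant $z=e^{\mathrm it}+O(\delta)$ for $y\ge1$. By construction,

$$(\mathcal P-\varphi)a=O(\delta^N),\quad\text{with support in }[0,1].\tag{6.3}$$

Multiply (6.3) by $\bar a$, integrate, and take imaginary parts. For $j\ge2$, the integral $\int\bar a\,\mathsf D^ja=\int\overline{\mathsf Da}\,\mathsf D^{j-2}(\mathsf Da)$ is real. Also $\operatorname{Im}\int\bar a\,\mathsf Da=(1-|z|^2)/2$. Therefore $|z|=1+O(\delta^N)$.

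By continuity in $t$, we can choose $t$ so that $z$ is real and negative. Then $z=-1+O(\delta^N)$. Subtracting $(1+z)\int_0^y\varphi_0$ from $a$ preserves (6.3) and makes $a=-1$ for $y\ge1$.

*Step 3: rows of bumps.* Put $\Lambda=p_1K$ and $n=\lfloor\Lambda\rfloor$. We take $\theta\le p_1$, so there is nothing to prove unless $n\ge1$. For $\sigma\in\{0,1\}^n$, define

$$\varphi_\sigma(y)=\sum_{l=0}^{n-1}\sigma_l\varphi(y-l),\qquad a_\sigma(y)=\prod_{l:\,\sigma_l=1}a(y-l).$$

Then $(\mathcal P-\varphi_\sigma)a_\sigma=O(\delta^N)$ uniformly. Moreover, $a_\sigma=1$ for $y\le0$ and $a_\sigma=(-1)^{|\sigma|}$ for $y\ge\Lambda$.

Let $R_0\ge2$ be a large constant. Choose a smooth function $\psi$, supported in $[-1,R_0+1]$ and equal to $1$ on $[0,R_0]$, with derivatives bounded independently of $R_0$. Set

$$f_\sigma(y)=e^{-y/\Lambda}\psi(y/\Lambda)a_\sigma(y).$$

Since $\mathrm iKp_1\mathsf D=\Lambda\,d/dy$ and $K\delta^N\le\nu\ell$, the Leibniz rule gives

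$$f_\sigma+\mathrm iK(\mathcal P-\varphi_\sigma)f_\sigma=e^{-y/\Lambda}\big(\psi'(y/\Lambda)a_\sigma(y)+O(\delta+\nu\ell)\big).\tag{6.4}$$

Both sides vanish outside $[-\Lambda,(R_0+1)\Lambda]$. The main term consists of the source $f^{\rm in}=e^{-y/\Lambda}\psi'(y/\Lambda)\mathbf 1_{y<0}$, which is independent of $\sigma$, and a term of size $O(e^{-R_0})$ at the far end.

One row occupies an $x_1$-interval of length $(R_0+2)p_1\nu\ell$. For small $\theta$, we can place $L\asymp(R_0\nu\ell)^{-1}$ disjoint translates in $[\frac14,\frac34]$, with $L\ge1$. Give each row its own $n$ bits. From now on $\sigma$ denotes all $nL$ bits, and $\varphi_\sigma,f_\sigma,f^{\rm in}$ denote sums over the rows. Let

$$V_\sigma(x)=\Theta(x)\big(v_0+\delta\varphi_\sigma(x_1/w)\big),$$

where $0\le\Theta\in C_c^\infty(\Omega)$ is fixed and equals $1$ on $[\frac14,\frac34]^d$. Extend $V_\sigma$ periodically in the periodic case. Because $\delta=w^s$, its Hölder norm is at most a constant times $v_0+p_1$, with a constant independent of $v_0$. Since $\alpha>1$, a sufficiently small $v_0$ ensures that $V_\sigma\in\mathcal V^s$.

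Put $b=\langle f^{\rm in}\rangle$, $u_\sigma=\langle f_\sigma\rangle$ and $\mathcal N=\Lambda wh^{-d}$. We leave $b$ unnormalized, so that $\|b\|\asymp\sqrt{L\mathcal N}$. We have $\|f_\sigma\|_{H^{N+2}}\lesssim\sqrt{L\Lambda}$. Writing $A_\sigma$ for the matrix associated with $V_\sigma$, we obtain from (6.2) and (6.4)

$$\|A_\sigma^{-1}b-u_\sigma\|\le\|b-A_\sigma u_\sigma\|\lesssim(e^{-R_0}+\delta+\nu\ell)\sqrt{L\mathcal N}.\tag{6.5}$$

*Step 4: parity.* Let $z_m$ be the grid function $\langle\mathbf 1_{[\Lambda,2\Lambda]}\rangle$, with the interval translated to row $m$. Let $\pi_m(\sigma)=\pm1$ be the parity of that row, and put $z_\sigma=\sum_m\pi_m(\sigma)z_m$. The $z_m$ have disjoint supports and $\|z_m\|^2\asymp\mathcal N$. By construction, $z_\sigma^*u_\sigma$ is positive and of order $L\mathcal N$.

Suppose that $\|b-A_\sigma x(V_\sigma)\|\le\theta\|b\|$ for all $\sigma$. Choose first $R_0$ large and then $\theta$ small. By (6.5),

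$$\operatorname{Re}z_\sigma^*x(V_\sigma)\gtrsim L\mathcal N\quad\text{for all }\sigma.\tag{6.6}$$

Each entry of $D$ depends on at most one bit. A map $x$ of degree less than $n$ is therefore a polynomial of degree less than $n$ in the bits. It is orthogonal to each $\pi_m$ under the uniform distribution. Thus $\mathbb E\,z_\sigma^*x=0$, which contradicts (6.6) and proves (i).

For (ii), the product $(z_m^*x_j)\overline{(z_{m'}^*x_j)}$ has degree less than $2n$. It is orthogonal to $\pi_m\pi_{m'}$ when $m\ne m'$, so

$$\mathbb E|z_\sigma^*x_j|^2=\sum_m\mathbb E|z_m^*x_j|^2\lesssim\mathcal N\sup_V\|x_j\|^2.$$

The hypothesis in (ii), rescaled by $\|b\|$, gives

$$\mathbb E|z_\sigma^*x|\lesssim\sqrt{\mathcal N}\,\theta(\nu\ell)^{-1/2}\|b\|\lesssim\theta\sqrt{R_0}\,L\mathcal N.$$

This contradicts (6.6) for small $\theta$. $\square$

**Remark 6.1.** When $K$ is large and $\nu\ell\le\theta$, Theorems 5.1 and 6.1 place the optimal number of local diagonal multiplications, at a fixed small tolerance, between constant multiples of $K$ and $K\log K\log\nu$. Part (ii) extends the lower bound to Krylov acceleration whose coefficients obey the stated size bound.

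### 6.2 The NASS and CNAS preconditioners

In complex form, the preconditioners of [5] are scalar multiples of

$$F=(\omega_1I+\mathrm iT')(\omega_2I-\mathrm iD),$$

where $T'$ is $T$ or its Strang circulant of order $M$. The next theorem shows that linear growth in $\nu$ does occur for them, however smooth the potential is. It places no restriction on the Krylov coefficients.

**Theorem 6.2.** *Consider the Dirichlet case with $d=1$. Fix $\nu$, numbers $\omega_1,\omega_2$ with positive real parts, and $V\in\mathcal V^s$ with $n=\lfloor\nu\max V\rfloor\ge2$. Let $M\to\infty$ with $\rho=h^{-\alpha}$ and $\tau=\nu/\rho$. There are right-hand sides $b=b_M$ such that, for $1\le k\le n$,*

$$\liminf_{M\to\infty}\ \min_{\deg q<k}\frac{\|b-AF^{-1}q(AF^{-1})b\|^2}{\|b\|^2}\ge1-\frac{49k}n.$$

*Proof.* For $1\le j,l\le n$, choose a frequency $\xi_j$ and a point $x_l\in\Omega$ with

$$\nu|2\sin(\xi_j/2)|^\alpha=j,\qquad\nu V(x_l)=l.$$

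Let $v_{jl}$ be the normalized restriction of $(e^{\mathrm i\xi_jm})_m$ to the $\lfloor\sqrt M\rfloor$ nodes nearest to $x_l$. Since $\sum|c_k|<\infty$ and $V$ is continuous, the vectors $(T-jI)v_{jl}$, $(T'-jI)v_{jl}$ and $(D-lI)v_{jl}$ tend to zero. In particular, the $v_{jl}$ are asymptotically orthonormal. The matrices $A$ and $F^{-1}$ are uniformly bounded, so

$$AF^{-1}v_{jl}-z_{jl}v_{jl}\to0,\qquad z_{jl}=\frac{1+\mathrm i(j-l)}{(\omega_1+\mathrm ij)(\omega_2-\mathrm il)}.$$

Let $B_{jl}=(1+\mathrm i(j-l))^{-1}$ and $b=\sum_{j,l}B_{jl}v_{jl}$. For some $l$, the numbers $z_{1l},\dots,z_{nl}$ are distinct and nonzero. Hence the limiting Gram matrix of $(AF^{-1})^mb$, $1\le m\le k$, is nonsingular. The minimum in the theorem therefore converges to

$$\min_{\deg q<k}\frac{\|B-B^{(q)}\|_F^2}{\|B\|_F^2},\qquad B^{(q)}_{jl}=\frac{q(z_{jl})}{(\omega_1+\mathrm ij)(\omega_2-\mathrm il)}.$$

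Each column of $B^{(q)}$ is $(\omega_1+\mathrm ij)^{-k}$ times a polynomial in $j$ of degree less than $k$. Thus $\operatorname{rank}B^{(q)}\le k$.

The identity $B_{jl}=\int_0^\infty e^{-t}e^{-\mathrm i(j-l)t}dt$ gives $\|B\|\le2\pi/(1-e^{-2\pi})<7$, while $\|B\|_F^2\ge n$. A matrix of rank $k$ can remove at most $49k$ from the squared Frobenius norm of $B$, which proves the bound. $\square$

**Remark 6.2.** For large $M$, preconditioned GMRES started from zero needs more than $n/100$ steps to halve this residual. In the same limit $K\to0$, so Theorem 5.1 solves the same systems with $O(\log\nu)$ FFTs per digit.

## 7 The concluding remarks

The cost of splitting an attractive Schrödinger system is governed by how far its kinetic and potential parts are from commuting. Under (2.3), this gives the count $1+\tau\rho^{1-s/(\alpha(s+1))}$ up to logarithms. The count is optimal among methods built from local diagonal multiplications when $\tau\rho^{1-1/\alpha}$ is small.

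The results are asymptotic and assume exact arithmetic. We have not optimized the constants or performed experiments, and the preconditioners of [5, 6] may well be faster for moderate $\nu$. Several questions remain open: the logarithmic gap, the optimal exponent for $s>\alpha$ when $\alpha<2$, and the lower bound when waves cross the domain repeatedly within one time step. For Dirichlet problems with $d\ge2$ and $\alpha<2$, it also remains to reduce the potential-free solves in Theorem 5.1 to a few FFTs.
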